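# (α,k)-Minimal Comparison-Based Skew Join in One, Two and Three Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel join on $t$ machines is $(\alpha,k)$-minimal if it takes $\alpha$ rounds and no machine exceeds $k$ times its fair share of the workload or of the network cost. We ask how small $k$ can be for a deterministic equi-join with a given number of rounds. For comparison-based algorithms and inputs of size $n\ge t^{10}$, the answer is $\Theta(t^{2/3})$ for one round, $t^{1/3}$ up to a factor $O(\log^{1/3}t)$ for two rounds, and at most $2+O(1/t)$ for three rounds. Three rounds are therefore necessary and sufficient for constant $k$ in this model. On inputs with skew factor at least $\sigma\le t/8$, the one-round optimum is $\Theta((t/(1+\sigma))^{2/3})$. If a deterministic one-round algorithm may compute arbitrarily on keys of $w\ge4\log_2n$ bits, the exponent drops from $2/3$ to $1/2$, and we determine the optimum within a factor $O(\sqrt w)$.

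## 1 Introduction

A **computer cluster** evaluates a query in rounds. In each round the machines compute locally and then exchange messages, and the round lasts as long as its busiest machine. An algorithm should thus use few rounds and spread its work evenly.

Huang and Fu [4] capture both goals in the notion of an **$(\alpha,k)$-minimal algorithm**, where $\alpha$ counts the rounds and $k$ measures the imbalance. For a join, their notion charges each machine for the results it produces as well as for the data it transmits.

### 1.1 The Skew Join Problem

Consider the equi-join of tables $S$ and $T$ with $n$ tuples in total and $W$ results. The ratio $W/n$ is the **skew factor**. Even a perfectly balanced partition of the input may leave all the results on one machine.

Two algorithms are proposed in [4]. RandJoin is randomized and takes one round. StatJoin is deterministic and takes three, the first two of which gather statistics. Under conditions on the key frequencies, both are shown to have $k=2+t/\sigma$, where $\sigma$ is the skew factor.

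### 1.2 Rounds versus Imbalance

These two algorithms suggest a question. *Does a deterministic join need its two rounds of statistics, and what imbalance is forced if it gives up one or both?*

The usual lower bounds for parallel joins count only communication, and they cannot settle this. Communication alone can be balanced deterministically in two rounds. The difficulty is that a machine cannot tell whether the many results it sees are typical of the input or peculiar to its own part of it.

### 1.3 Main Contributions

Our main result concerns deterministic comparison-based algorithms that must be $(\alpha,k)$-minimal on all inputs. For $n\ge t^{10}$ the least achievable $k$ is as follows.

| Rounds | Lower bound | Upper bound |
|---|---|---|
| 1 | $t^{2/3}/16$ | $8t^{2/3}$ (TeamJoin) |
| 2 | $t^{1/3}/14$ | $O((t\log t)^{1/3})$ (ProbeJoin) |
| 3 | | $2+O(1/t)$ (SliceJoin) |

We also prove the following. (1) On inputs with skew factor at least $\sigma\le t/8$, the one-round bounds hold with $t/(1+\sigma)$ in place of $t$. (2) The lower bounds extend to arbitrary decision rules, including hashing, when keys are indivisible and come from an infinite domain. (3) With arbitrary messages and keys of $w\ge4\log_2 n$ bits, the deterministic one-round optimum lies between $\Omega(\sqrt{t/(1+\sigma)})$ and $O(\sqrt{wt/(1+\sigma)})$. Constant $k$ in one round thus requires $\sigma=\Omega(t)$, whereas $\sigma\ge\sqrt t\ln n$ suffices with randomization.

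Section 2 gives the model. Sections 3, 4 and 5 treat one, two and three rounds. Section 6 goes beyond comparisons, Section 7 reviews related work, and Section 8 concludes.

## 2 (α,k)-Minimal Join Algorithms

There are $t$ machines $\mathcal M_1,\dots,\mathcal M_t$. Each initially holds $m=n/t$ tuples, placed arbitrarily. A tuple has a table name and a key, and it is identified by its home machine and its slot there. A **result** is a pair of an $S$-tuple and a $T$-tuple with equal keys.

We assume that $t$ is sufficiently large and $m\ge t$. In the lower bounds, $t$ and $m$ are even for simplicity, and $h=t/2$.

### 2.1 Workload and Network Cost

A round is one exchange of messages between all machines, with local computation before and after it. A tuple with $O(1)$ integer tags costs one unit, and so does a control word of $O(\log n)$ bits. The **traffic** of a machine in a round is the number of units it sends and receives. Its **workload** is the number of results it outputs.

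Let $k\ge1$. Following [4], an $\alpha$-round algorithm is **$(\alpha,k)$-minimal** on a class of inputs if, on each of them, it outputs every result exactly once and every machine satisfies

$$\text{workload}\le k\max(n,W)/t,\qquad \text{traffic in each round}\le k(n+W)/t .$$

The definition in [4] also bounds local computation. We leave this unrestricted, which only strengthens the lower bounds.

An input is **$\sigma$-skewed** if $W\ge\sigma n$. Throughout, $0\le\sigma\le t/8$ and

$$\tau=t/(1+\sigma).$$

The case $\sigma=0$ gives all inputs and $\tau=t$. On a $\sigma$-skewed input the permitted traffic is at least $kn/\tau$. An algorithm may depend on $t$, $n$ and $\sigma$.

### 2.2 Comparison-Based Algorithms

A machine **knows** a tuple if it holds it initially or has received it. Sending a key counts as sending the tuple it came from. The **view** of a machine consists of its initial tuples and the messages it has received.

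A deterministic algorithm is **comparison-based** if its messages consist of known tuples and control words, and its actions depend on the keys in its view only through their relative order, ties included. Joins built on regular sampling and sorting are of this kind.

### 2.3 Standard Inputs

An input is **standard** if $\mathcal M_1,\dots,\mathcal M_h$ hold only $S$-tuples, the other machines hold only $T$-tuples, and the keys on each machine increase strictly with the slot. A comparison-based algorithm acts identically in Round 1 on all standard inputs. Hence the set $V_j$ of tuples known to $\mathcal M_j$ after Round 1 is the same for all of them, and so are the control words.

Fix a shift $\delta\in\{1,\dots,m/2\}$. Give the $S$-tuples in slot $a$ the **level** $a+\delta$, and the $T$-tuples in slot $a$ the level $a$. At least $m/2$ levels are **full**, meaning that they contain $h$ tuples of each table. An $S$-tuple and a $T$-tuple of the same level form an **aligned pair**. Let $v_j$ be the number of aligned pairs inside $V_j$.

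**Lemma 1.** *If $|V_j|\le L$ for all $j$, then some shift gives $\sum_jv_j\le tL^2/(2m)$.*

*Proof.* Each $V_j$ contains at most $L^2/4$ pairs of an $S$-tuple and a $T$-tuple. Each pair is aligned for at most one shift. Average over the $m/2$ shifts. ∎

## 3 Skew Join in One Round

### 3.1 TeamJoin

To **deal** tuples to a list of destinations is to assign them cyclically. TeamJoin uses the machine matrix of RandJoin, with a team of machines in each entry.

> **TeamJoin.** Let $q=\lfloor\tau^{1/3}\rfloor$. Form a $q\times q$ matrix of disjoint teams of $g=\lfloor t/q^2\rfloor$ machines.
>
> **Round 1:** Each machine deals its $S$-tuples to the rows and its $T$-tuples to the columns. A tuple is sent to every machine in its row or column.
>
> **Output:** The members of a team have received the same tuples. They list the results among them in a common order and share the list evenly.

**Theorem 1.** *TeamJoin is deterministic, comparison-based, and $(1,8\tau^{2/3})$-minimal on $\sigma$-skewed inputs.*

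*Proof.* Each result is available to exactly one team. A machine sends at most $mqg\le n/q$ tuples and receives at most $n/q+2t\le3n/q$. Its traffic is thus at most $4n/q\le8\tau^{2/3}\cdot n/\tau$. Its workload is at most $\lceil W/g\rceil\le2q^2W/t+1$. ∎

### 3.2 Lower Bound

**Theorem 2.** *A deterministic comparison-based algorithm that is $(1,k)$-minimal on $\sigma$-skewed inputs has $k\ge\tau^{2/3}/16$.*

*Proof.* For a shift $\delta$ and a set $X$ of tuples, define a standard input $I(X)$ as follows. The key of a tuple is the pair (level, mark), ordered lexicographically. The mark is $0$ for tuples in $X$, $1$ for $S$-tuples outside $X$, and $2$ for $T$-tuples outside $X$. The results of $I(X)$ are the aligned pairs inside $X$.

Let $I^*$ be the input in which $X$ contains every tuple. It has at least $(m/2)h^2=nt/8\ge\sigma n$ results. Adding one tuple to $X$ adds at most $h$ results. So any set $X_0$ containing $v$ aligned pairs can be enlarged to a set $X$ such that $I(X)$ is $\sigma$-skewed and

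$$\max(n,W)\le v+(1+\sigma)n. \tag{1}$$

First take $X_0=\emptyset$, with any shift. The traffic bound on the resulting input gives $|V_j|\le m+k(2+\sigma)m\le L$, where $L=3kn/\tau$. Now fix the shift supplied by Lemma 1.

Let $o_j$ be the workload of $\mathcal M_j$ on $I^*$. Enlarge $X_0=V_j$ to $X$ as in (1). The view of $\mathcal M_j$ is the same on $I(X)$ as on $I^*$, so it outputs $o_j$ results on $I(X)$ too. Hence $o_j\le k(v_j+(1+\sigma)n)/t$. Summing over $j$,

$$\frac{nt}{8}\le\frac{kL^2}{2m}+k(1+\sigma)n=nt\left(\frac{9k^3}{2\tau^2}+\frac k\tau\right).$$

If $k<\tau^{2/3}/16$, the bracket is less than $1/8$, a contradiction. ∎

## 4 Skew Join in Two Rounds

### 4.1 Preliminaries

We use regular sampling [13]. In the one-round procedure **Sample$(\ell,s)$**, each machine sorts its tuples by (key, table) and broadcasts every $\ell$-th one. All machines then sort the samples. The keys of the samples whose ranks are multiples of $s$ are the **boundary keys**. The open intervals into which they cut the key domain are the **buckets**.

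**Lemma 2.** *There are at most $n/(\ell s)$ boundary keys, and every bucket has fewer than $\ell(s+t)$ tuples. For each key and table, the number of tuples differs from $\ell$ times the number of samples by less than $\ell t$.*

*Proof.* There are at most $n/\ell$ samples, and a bucket contains fewer than $s$ of them. On each machine, a run of $r$ consecutive tuples contains $\lfloor r/\ell\rfloor$ or $\lceil r/\ell\rceil$ samples. Sum over the machines. ∎

Boundary keys are joined separately. For each of them, one table is designated its **small side**. The small sides are broadcast. Each machine deals its other tuples with boundary keys, in sorted order, to the $t$ machines. Each machine then joins the dealt tuples it receives with the broadcast ones.

**Lemma 3.** *Suppose that the small sides have $Z$ tuples in total and the boundary keys have $W'$ results. In this step every machine sends at most $tZ+m$ tuples, receives at most $Z+m+t$, and outputs at most $W'/t+tZ$ results.*

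*Proof.* Each sender deals at most $\lceil m/t\rceil$ tuples to a given machine. If a key has $M$ tuples on its small side and $N$ on the other, a machine is dealt at most $N/t+t$ of the latter. It therefore outputs at most $MN/t+tM$ results for this key. ∎

### 4.2 ProbeJoin

After one round of sampling, the input size of each bucket is under control but its output size is unknown. ProbeJoin uses Round 1 also to compare a sparse, fixed set of pairs of tuples. The matches found give an upper estimate of each output size.

These estimates become common knowledge only after Round 2, when the data has already moved. We therefore send each bucket to several machines and choose among them afterwards.

Assume $n\ge t^{10}$, and put

$$d=\lceil4(t\ln t)^{1/3}\rceil,\qquad R=t^6,\qquad \nu=6n/t^6,\qquad \mu=3n/t^2 .$$

#### 4.2.1 Bundles and Labels

We run Sample$(t,t^3)$. By Lemma 2 there are at most $n/t^4+1$ buckets, each with fewer than $2t^4$ tuples and hence at most $t^8$ results. Deal the buckets into $R$ **bundles**. A bundle has at most $n/t^{10}+2\le3n/t^{10}$ buckets, so it has at most $\nu$ tuples and at most $\mu$ results.

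The **label** of a tuple consists of its table, its home machine, and its rank in that machine's sorted order modulo $2t^4$. There are $4t^5$ labels, each carried by at most $m/t^4$ tuples. Tuples with the same non-boundary key have distinct labels, because on each machine they form a run shorter than $2t^4$.

**Lemma 4.** *There are sets of machines $A(\lambda)$, one for each label $\lambda$, and $\Gamma_1,\dots,\Gamma_R$, with the following properties.*

1. *Every set has between $1$ and $2d$ members. Every machine lies in at most $8dt^4$ sets $A(\lambda)$ and in at most $2dt^5$ sets $\Gamma_b$.*
2. *$|A(\lambda)\cap A(\lambda')|\le44$ whenever $\lambda\ne\lambda'$.*
3. *Among any $d$ labels of $S$ and any $d$ labels of $T$, there is an $S$-label $\lambda$ and a $T$-label $\lambda'$ with $A(\lambda)\cap A(\lambda')\ne\emptyset$.*
4. *Any set of at most $t/2$ machines contains $\Gamma_b$ for fewer than $t$ indices $b$.*

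*Proof.* Put each machine in each set independently with probability $p=d/t$. We show that each property fails with probability $o(1)$.

A binomial variable of mean $y$ exceeds $2y$ with probability at most $e^{-y/3}$, and it is zero with probability at most $e^{-y}$. Property 1 concerns polynomially many such variables, all of mean at least $d$.

Two given sets share $44$ machines with probability at most $(tp^2)^{44}\le t^{-11}$, since $d^2/t\le t^{-1/4}$. There are at most $16t^{10}$ pairs of labels. This gives Property 2.

Fix $d$ labels of each table. As $pd\le1$, a given machine lies in a set from each group with probability $(1-(1-p)^d)^2\ge(pd/2)^2$. No machine does so with probability at most $\exp(-d^4/(4t))\le t^{-16d}$. There are at most $(2t^5)^{2d}\le t^{12d}$ choices of labels. This gives Property 3.

Finally, a given set of at most $t/2$ machines contains $\Gamma_b$ with probability at most $e^{-d/2}$. So Property 4 fails with probability at most $2^t(Re^{-d/2})^t$. ∎

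These sets depend only on $t$ and are fixed as part of the algorithm.

#### 4.2.2 ProbeJoin Algorithm

> **ProbeJoin.**
>
> **Round 1:** Run Sample$(t,t^3)$. At the same time, send a copy of each tuple, called a *probe*, to the machines of $A(\lambda)$, where $\lambda$ is its label.
>
> **Round 2:** Each machine does three things.
> (a) For each bundle, it broadcasts the number of results of that bundle among the probes it received.
> (b) It sends each of its own tuples in bundle $b$ to all machines of $\Gamma_b$.
> (c) It handles the boundary keys as in Lemma 3. The small side is the table with fewer samples of the key, or $S$ in case of a tie.
>
> **Output:** Let $e_b$ be the sum of the counts broadcast for bundle $b$, and let $\hat W_b=\min\{\mu,\ d(e_b+\nu)\}$. For $b=1,\dots,R$, assign bundle $b$ to the member of $\Gamma_b$ whose assigned estimates have the least total so far, breaking ties by index. All machines compute this same assignment, and each outputs the results of its bundles.

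#### 4.2.3 Analysis

**Lemma 5.** *Bundle $b$ has at most $\hat W_b$ results, and $\sum_b\hat W_b\le d(44W+6n)$.*

*Proof.* Consider a non-boundary key with $M$ tuples in $S$ and $N$ in $T$. Let $e$ be its total contribution to the counts. Property 2 gives $e\le44MN$. Together with $R\nu=6n$, this proves the second claim.

For the first claim it suffices to show that

$$MN\le d(e+M+N),$$

and to sum over the keys of the bundle. The inequality is clear if $\min(M,N)<d$. Otherwise, form $\lfloor M/d\rfloor$ disjoint groups of $d$ of the key's $S$-tuples. Fix a group. By Property 3, fewer than $d$ of the key's $T$-tuples fail to meet some member of the group at some machine. Hence $e\ge\lfloor M/d\rfloor(N-d)\ge(M-d)(N-d)/d$, which gives the inequality. ∎

**Theorem 3.** *For $n\ge t^{10}$, ProbeJoin is deterministic, comparison-based, and $(2,O((t\log t)^{1/3}))$-minimal on all inputs.*

*Proof.* Every result belongs to one bundle or to one boundary key, so it is output exactly once.

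The samples cause traffic at most $2m$, and the counts at most $2Rt\le2m$. By Property 1, a machine sends at most $2dm$ probes and receives at most $8dt^4\cdot m/t^4=8dm$. In step (b) it sends at most $2dm$ tuples and receives at most $2dt^5\nu=12dm$.

For a boundary key with sides of sizes $M$ and $N$, Lemma 2 bounds the small side by $\min(M,N)+2t^2\le\sqrt{MN}+2t^2$. There are at most $n/t^4$ boundary keys, so the Cauchy–Schwarz inequality gives

$$Z\le\sqrt{Wn/t^4}+2n/t^2\le3(n+W)/t^2 .$$

By Lemma 3, step (c) costs $O((n+W)/t)$ in both traffic and workload.

It remains to bound the assignment. Let $\theta=2\sum_b\hat W_b/t$, and let $F$ be the set of machines whose final total exceeds $\theta$. Then $|F|\le t/2$. If bundle $b$ is assigned to a machine whose total already exceeds $\theta$, then $\Gamma_b\subseteq F$. By Property 4 this happens fewer than $t$ times.

Every machine therefore ends with a total of at most $\theta+t\mu=\theta+3m$. By Lemma 5 this is $O(d(n+W)/t)$, and it bounds the number of results in the machine's bundles. ∎

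### 4.3 Lower Bound

We hide many results where no machine can see them in Round 1. They then have no influence on Round 2, and some machine must output many of them. Finally we delete all the results that this machine cannot see.

**Theorem 4.** *A deterministic comparison-based algorithm that is $(2,k)$-minimal on all inputs has $k>t^{1/3}/14$.*

*Proof.* Suppose that $k\le t^{1/3}/14$, and put $d=\lfloor16k\rfloor+1\le17k$. Then

$$33k^2d\le t/4\qquad\text{and}\qquad3kd^2\le t. \tag{2}$$

A standard input with no results shows that $|V_j|\le2km$ for all $j$. Call an aligned pair **exposed** if it lies inside some $V_j$. By Lemma 1, some shift has at most $2k^2n$ exposed pairs. Fix this shift. At most $m/4$ levels have more than $8k^2t$ exposed pairs, so at least $m/4$ full levels have at most $8k^2t$.

*Choosing blocks.* A **block** consists of $d$ tuples of $S$ and $d$ tuples of $T$, all of one level, with no exposed pair among them. In each of the full levels just found, we choose disjoint blocks greedily.

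Suppose that more than $t/4$ tuples of each table are still unused in the level. Take the $d$ unused $S$-tuples that lie in the fewest exposed pairs. Together they lie in at most $d\cdot8k^2t/(t/4)=32k^2d$ such pairs. By (2), at least $d$ unused $T$-tuples form no exposed pair with them, and we obtain a new block.

The process covers at least $t/4$ tuples of $S$ in each of these levels. So the blocks contain at least $n/16$ tuples of $S$ in all.

*The inputs.* Number the blocks from $1$, and give the number $0$ to tuples in no block. For a set $X$ of blocks, let $J(X)$ be the input whose keys are the triples (level, block number, mark), ordered lexicographically. The mark is $0$ for all $S$-tuples and for the $T$-tuples of blocks in $X$. It is $1$ for the other $T$-tuples.

This input is standard and has exactly $d^2|X|$ results. The only comparisons that depend on $X$ are those between an $S$-tuple and a $T$-tuple of the same block. No machine knows such a pair after Round 1. Hence in Round 2 every machine sends the same tuples and control words, whatever $X$ is.

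Let $U_j$ be the set of tuples known to $\mathcal M_j$ after Round 2. It does not depend on $X$. The traffic bound on $J(\emptyset)$ gives $|U_j|\le3km$.

*The contradiction.* When $X$ contains every block, there are at least $nd/16$ results. So some $\mathcal M_j$ outputs at least $md/16>km$ of them.

Now let $X$ consist only of the blocks that meet $U_j$. All comparisons within $U_j$ are unchanged, so $\mathcal M_j$ still outputs more than $km$ results. But by (2), this input has $W\le3kmd^2\le n$, and the permitted workload is $km$. ∎

## 5 Skew Join in Three Rounds

SliceJoin refines StatJoin. The owner of a bucket slices its results along the longer side of each key, as StatJoin does for big results, and spreads them evenly over all machines. This removes the term $t/\sigma$ and the condition on key frequencies.

For a key with a nonempty result, fix a longer side. A **line** consists of one tuple of the longer side together with the whole shorter side. A line has at most $\sqrt W$ results.

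> **SliceJoin.**
>
> **Round 1:** Run Sample$(\lceil m/t^2\rceil,\ t^2+1)$. There are at most $t$ buckets.
>
> **Round 2:** Send bucket $i$ to $\mathcal M_i$. Each machine broadcasts its exact counts for the boundary keys.
>
> **Round 3:** Let $W_i$ be the number of results in bucket $i$. Machine $\mathcal M_i$ lists its lines key by key and cuts the list into $t$ consecutive pieces, each with at most $W_i/t+\sqrt W$ results. It sends the tuples of piece $j$ to $\mathcal M_j$, which outputs their results. Boundary keys with nonempty results are handled as in Lemma 3, with the shorter side as the small side.

The cut is made by closing a piece as soon as it has $W_i/t$ results.

**Theorem 5.** *For $n\ge t^7$, SliceJoin is deterministic, comparison-based, and $(3,2+O(1/t))$-minimal on all inputs.*

*Proof.* Each result lies in one line or belongs to one boundary key. Round 1 has traffic at most $2t^3$. By Lemma 2, a bucket has at most $m+O(m/t)$ tuples, so Round 2 has traffic at most $2m+O(m/t)$.

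Put $E=t^{3/2}\sqrt W$. Since $n\ge t^7$, we have $E\le\max(n,W)/t^2$. There are fewer than $t$ boundary keys, so $Z\le\sqrt{tW}$. Each workload is thus at most

$$W/t+t\sqrt W+tZ\le W/t+2E .$$

In Round 3, every received tuple that was not broadcast takes part in a result output by its receiver. A machine therefore receives at most $2W/t+O(E)$ tuples.

It sends each tuple of its bucket at most once, except that each of the $t-1$ cuts may repeat one shorter side. It also sends at most $m+tZ$ tuples with boundary keys. The total sent is at most $2m+O(m/t+E)$. Adding the amounts sent and received proves the theorem. ∎

## 6 Beyond Comparisons

### 6.1 Unbounded Keys

Suppose that keys come from an infinite ordered set and messages still consist of tuples and control words, but decisions may be arbitrary deterministic functions of the known keys. Theorems 2 and 4 remain true, by the standard argument of [10].

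Indeed, fix $t$, $n$ and $k$, and truncate messages longer than $k(n+n^2)$ units, which changes nothing on the inputs concerned. Up to the order of the keys there are finitely many views, and each has finitely many possible actions. For each such view with $r$ distinct keys, colour the $r$-sets of keys by the action taken. Repeated use of Ramsey's theorem gives an infinite set of keys on which the algorithm is comparison-based. The hard inputs can be realized within this set.

### 6.2 Short Keys

Now let keys have $w\ge4\log_2n$ bits. A unit is a word of $cw$ bits, for a constant integer $c$ large enough to hold a tuple. Messages are arbitrary sequences of words.

**Theorem 6.** *In this model, a deterministic algorithm that is $(1,k)$-minimal on $\sigma$-skewed inputs has $k\ge\sqrt{\tau/(4c+8)}$.*

*Proof.* Let $Q=\lfloor2^w/m\rfloor$, so that $m/Q\le2^{-w/2}$. Again $h$ machines hold $S$-tuples and the others hold $T$-tuples. A machine *holds* $x\in[Q]^m$ if its slot $a$ has the key $(a,x_a)$.

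Fix an $S$-machine $\mathcal M_i$ and another machine $\mathcal M_j$, and let $f(b)=2(c+1)b+2$. Suppose that on $x$ the message from $\mathcal M_i$ to $\mathcal M_j$ has $b$ words. Call $x$ **pinned** for $(i,j)$ if every vector producing this message agrees with $x$ in at least $f(b)$ slots.

The pinned vectors with a given message all agree in at least $f(b)$ slots with one fixed vector. So they form at most a fraction $(m/Q)^{f(b)}$ of $[Q]^m$. The total fraction pinned for $(i,j)$ is therefore at most

$$\sum_{b\ge0}2^{cwb}\,2^{-wf(b)/2}\le2^{1-w}<t^{-2}.$$

Fix a vector $x$ that is pinned for no pair.

Let $I^*$ be the input in which all machines hold $x$. It has $nt/4$ results. On $I^*$, let $o_j$ be the workload of $\mathcal M_j$, and let $b_j$ be the number of words it receives from other $S$-machines.

In the inputs below, the $T$-machines always hold $x$. Restoring one $S$-machine to $x$ adds at most $n/2$ results. So by restoring machines one at a time, an input with $v$ results can be made $\sigma$-skewed with $W\le\max(v,(1+\sigma)n)$.

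Apply this first to an input in which one $S$-machine holds $x$ and the others hold a vector that differs from $x$ in every slot. It shows that an $S$-machine holding $x$ sends at most $k(2+\sigma)m$ words. Hence $\sum_jb_j\le k(1+\sigma)n$.

Next fix $j$. Give every other $S$-machine a vector that produces its original message to $\mathcal M_j$ but agrees with $x$ in fewer than $f(b)$ slots, where $b$ is the length of that message. This leaves at most

$$h\big(m+2(c+1)b_j+t\big)\le n+(c+1)tb_j$$

results. Restore machines until the input is $\sigma$-skewed. The view of $\mathcal M_j$ has not changed, so $o_j\le k(1+\sigma)m+k(c+1)b_j$. Summing over $j$ gives $nt/4\le(c+2)k^2(1+\sigma)n$. ∎

The exponent $1/2$ is attained. The algorithm uses the majority rule of Upfal and Wigderson [15].

**Theorem 7.** *In this model, for $n\ge t^4$, there is a deterministic algorithm that is $(1,O(\sqrt{w\tau}))$-minimal on $\sigma$-skewed inputs.*

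*Proof.* If $w>\tau$, use TeamJoin. Otherwise put

$$\rho=\lceil t/\sqrt\tau\rceil,\qquad g=\lceil t/\sqrt{w\tau}\rceil,\qquad B=\lfloor t/g\rfloor,\qquad D=w+2 .$$

Each machine splits its tuples of each key and table into **groups** of exactly $\rho$ tuples, leaving fewer than $\rho$ **loose** tuples. The two parts below run in the same round.

*Results with a grouped tuple.* Arrange machines in $\lfloor t/\rho\rfloor$ rows of length $\rho$. Every tuple is dealt to a row and sent to all of that row. The $i$-th tuple of a group is also sent to all of column $i$. As $\rho^2\ge t$, the traffic is $O(\rho m)$.

If the $T$-tuple of a result is grouped, the result is output where its column meets the row of the $S$-tuple. If only the $S$-tuple is grouped, the roles are reversed. The $\rho$ results formed by one tuple and one group go to distinct machines. So the workload is at most $W/\rho$.

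*Results with two loose tuples.* Form $B$ disjoint teams of $g$ machines. Fix for each key a list of $D$ teams, repetitions allowed, with the following property. For any set $F$ of at most $B/16$ teams, fewer than $B$ keys have at least $D/2$ list entries in $F$.

Such lists exist. With random lists, a given key has that many entries in $F$ with probability at most $2^D16^{-D/2}=2^{-D}$. So the property fails with probability at most $2^B(2^w2^{-D})^B<1$.

Each sender counts how often every team occurs in the lists of its loose tuples. It calls a team **crowded** if the count exceeds $16Dm/B$. At most $B/16$ teams are crowded. Hence fewer than $B$ keys have at least $D/2$ crowded entries. The sender has at most $2\rho B\le2t^2$ loose tuples with these keys. It broadcasts them and marks all their list positions as used.

Every other loose tuple uses the positions of its list that are not crowded, and is sent to all members of those teams. Each tuple carries its set of used positions, which takes $D$ bits. The traffic is $O(Dgm+t^3)=O(Dgm)$.

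Every loose tuple uses more than half of its list, so two loose tuples with the same key have a common used position. Assign their result to the team at the first such position. All members of a team can identify the results assigned to it, and they share them evenly. The workload is at most $\lceil W/g\rceil$.

In total, the traffic is $O(\sqrt{w\tau}\cdot n/\tau)$ and the workload is $O(\sqrt{w\tau}\,W/t+1)$. ∎

### 6.3 Randomized Algorithms

For comparison, we record that random choices avoid both lower bounds. We use the following Chernoff bound. A sum $Y$ of independent variables in $[0,1]$ satisfies $\Pr[Y\ge r]\le2^{-r}$ whenever $r\ge6E[Y]$.

**Theorem 8.** *(a) On any input with skew factor at least $\sqrt t\ln n$, RandJoin with a square machine matrix is $(1,O(1))$-minimal with probability at least $1-n^{-2}$. (b) For $n\ge t^{10}$, there is a randomized algorithm that on any input is $(2,O(1))$-minimal with probability at least $1-2t\,4^{-t}$.*

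*Proof.* (a) The matrix has side $a=\lfloor\sqrt t\rfloor$. Each $S$-tuple is sent to a random row and each $T$-tuple to a random column. Consider either a whole table or the tuples of one key in one table, say $M$ tuples. With probability at least $1-n^{-2}$, in all these cases every row or column gets at most $6\max(M/a,\ln n)$ of them.

The traffic is then $O(n/a)$. Keys with at most $a\ln n$ tuples on some side contribute $O((n/a)\ln n)$ results to a machine. The other keys contribute $O(W/t)$. By the assumption on the skew factor, all three quantities are $O(W/t)$.

(b) Remove the probes from ProbeJoin. In Round 1, $\mathcal M_1$ broadcasts an independent random destination for each bundle. In Round 2, each bundle is sent only there. A bundle has at most $\mu=3m/t$ tuples and at most $\mu$ results. So a given machine gets $6m$ or more bundle tuples with probability at most $4^{-t}$. The same bound holds for getting $6\max(n,W)/t$ or more bundle results. Boundary keys are handled as before. ∎

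## 7 Related Work

The model, the skew factor, RandJoin and StatJoin are due to Huang and Fu [4], who prove upper bounds only. Their model refines the minimal MapReduce algorithms of Tao, Lin and Xiao [14]. Okcan and Riedewald [11] balance both input and output by covering the join matrix with regions, using random assignment of tuples or input statistics. Li, Riedewald and Deng [9] study the trade-off between the mean and the variance of the load under random assignment. The matrix of teams in TeamJoin is a variant of the shares method of Afrati and Ullman [1].

The closest lower bounds come from the massively parallel communication model, which charges for received data and not for output. Beame, Koutris and Suciu [2] give nearly matching one-round bounds when the frequent keys are known in advance. Koutris, Beame and Suciu [6] determine the worst-case one-round load, which for our join is $n/\sqrt t$ up to logarithmic factors. Hu, Tao and Yi [3] give a deterministic equi-join with optimal load $O(n/t+\sqrt{W/t})$ in a constant number of rounds. Koutris and Vesdapunt [7] study deterministic placement of input tuples on a hypercube.

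Bounds on communication alone cannot give Theorem 2 or Theorem 4. Dealing tuples to a square matrix of machines has traffic $O(n/\sqrt t)$ in one round. Dealing the bundles of Section 4 to the machines has traffic $O((n+W)/t)$ in two. We know of no earlier lower bound that relates the number of rounds of a deterministic join to the balance of its output.

Two ingredients of ProbeJoin have classical sources. Property 3 of Lemma 4 is the expansion property used by Pippenger [12] for sorting and selecting in rounds, and the final assignment is the greedy rule for load balancing, here restricted to the lists $\Gamma_b$. Storing data at several random places and choosing among them later is also familiar from shared-memory simulation [5, 15]. The Chernoff bounds we use can be found in [8].

## 8 Conclusion

For deterministic comparison-based equi-joins with $n\ge t^{10}$, the best imbalance in $\alpha=1,2,3$ rounds is $t^{1-\alpha/3}$, up to a factor $O(\log^{1/3}t)$ when $\alpha=2$ and a constant factor otherwise. In this model the three rounds of StatJoin cannot be reduced without a polynomial loss of balance.

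Several questions remain. We have not closed the logarithmic gap for two rounds, or found how the two-round optimum depends on the skew factor. Theorem 4 is not claimed for short keys with arbitrary computation. The fixed sets in Lemma 4 and the lists in Theorem 7 are obtained by the probabilistic method, and we give no efficient deterministic construction. The exponent in $n\ge t^{10}$ has not been optimized.
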